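# Optimal PAC-Bayesian Bounds for Learning Learning Algorithms, With or Without a Hyper-Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal order of PAC-Bayesian guarantees in the meta-learning framework of Zakerinia, Behjati and Lampert (2024). Their bound and its fast-rate successor charge the full divergence between a hyper-posterior and a hyper-prior. We show that this charge can be discounted by a factor of about $J/\log n$, where $n$ is the number of tasks and $J$ is the Jensen–Shannon divergence of the learned posteriors. It can also be dropped, at an additive price of about $J/\log n$. Our first bound is never larger than the original one and can converge when the original is infinite. Our second bound also adapts to the training error and to its variance across tasks. A matching lower bound shows that its joint dependence on these two quantities, the three divergences, the sample sizes and the confidence level is optimal up to a universal constant.

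## 1 Introduction

A learner with few examples needs experience from elsewhere. *Meta-learning* supplies it by using related tasks to choose the algorithm that will be run on the next task (Baxter, 2000). The choice may concern an initialization, a regularizer, a representation or an optimizer.

*Meta-learning theory* asks what the observed tasks certify about this choice. Since Pentina & Lampert (2014), many computable answers have come from PAC-Bayesian analysis. Zakerinia et al. (2024) extended them to arbitrary sets of algorithms. Their theorem pays for choosing an algorithm, for choosing a prior over models, and for adapting to each task. The second payment is measured against a *hyper-prior* fixed in advance. If the hyper-prior fails to anticipate the learned models, the guarantee is lost, even when the algorithm returns the same few models on thousands of tasks.

**Our main contribution is to find the true cost of this payment and, with it, the optimal order of the whole bound.** We prove an explicit bound in which the hyper-prior term is discounted or absent, a fast-rate bound that improves both complexity terms of the earlier results, and a matching lower bound.

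## 2 Background

A task $(D,S)$ consists of a distribution $D$ and a sample $S\sim D^m$. We observe the samples $S_1,\dots,S_n$ of $n$ independent tasks from an environment $\tau$. Models $f\in\mathcal F$ incur a loss $\ell(z,f)\in[0,1]$. For a given task, let $r(f)$ be the true risk, $\hat r(f)$ the training error, and $\Delta=r-\hat r$. A subscript $i$ refers to task $i$.

Throughout, $n\ge36$, $m\ge1$ and $\delta\in(0,1)$. Logarithms are natural, all maps are assumed measurable, and $\mathrm{kl}$ is the divergence between Bernoulli distributions.

### 2.1 PAC-Bayesian Learning

We use three standard tools. The first is the change of measure inequality
$$\mathbb E_Q\,g\le \mathrm{KL}(Q\|P)+\log\mathbb E_P\,e^g. \tag{1}$$

The second is the bound of Maurer (2004). For a $[0,1]$-valued loss, a fixed prior $P$ and $N\ge 8$ i.i.d. observations, with probability at least $1-\delta$ the true risk of every posterior $Q$ exceeds its empirical risk by at most
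$$\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt N/\delta)}{2N}}. \tag{2}$$

The third is Theorem 4 of Maurer & Pontil (2009). For i.i.d. $X_1,\dots,X_n\in[0,1]$ with average $\bar X$ and unbiased sample variance $V_n$, with probability at least $1-2e^{-s}$,
$$\mathbb EX_1-\bar X\le\sqrt{\frac{2V_ns}{n}}+\frac{7s}{3(n-1)}. \tag{3}$$

### 2.2 PAC-Bayesian Meta-Learning

An algorithm $A\in\mathcal A$ maps a sample to a distribution over models. Write $Q_i=A(S_i)$, $q_i(A)=\int\hat r_i\,dQ_i$ and $q_A=\frac1n\sum_iq_i(A)$. A *meta-posterior* $\rho$ on $\mathcal A$ has risk and training error
$$\mathcal R(\rho)=\mathbb E_{A\sim\rho}\,\mathbb E_{(D,S)\sim\tau}\,\mathbb E_{f\sim A(S)}\,r(f),\qquad q=\mathbb E_{A\sim\rho}\,q_A.$$

A *meta-prior* $\pi$ on $\mathcal A$ is fixed before seeing data. So is, for each $A$, a distribution $\mathcal P(A)$ over priors, the *hyper-prior*. The *hyper-posteriors* $\mathcal Q(A)$ may depend on the data. Table 1 lists the quantities that enter the bounds.

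**Table 1: Notation.** Here $\bar Q=\frac1n\sum_iQ_i$.

| Symbol | Definition | Meaning |
|---|---|---|
| $K$ | $\mathrm{KL}(\rho\Vert\pi)$ | choice of algorithm |
| $H$ | $\mathbb E_{A\sim\rho}\mathrm{KL}(\mathcal Q(A)\Vert\mathcal P(A))$ | choice of prior |
| $C$ | $\mathbb E_{A\sim\rho}\mathbb E_{P\sim\mathcal Q(A)}\frac1n\sum_i\mathrm{KL}(Q_i\Vert P)$ | adaptation per task |
| $J$ | $\mathbb E_{A\sim\rho}\frac1n\sum_i\mathrm{KL}(Q_i\Vert\bar Q)$ | spread of the posteriors |
| $V$ | $\mathbb E_{A\sim\rho}\frac1{n-1}\sum_i(q_i(A)-q_A)^2$ | spread of the training errors |

Theorem 3.1 of Zakerinia et al. (2024) states that, with probability at least $1-\delta$, for all $\rho$ and $\mathcal Q$,
$$\mathcal R(\rho)\le q+\sqrt{\frac{K+\log\frac{4\sqrt n}\delta}{2n}}+\sqrt{\frac{K+H+nC+\log\frac{8mn}\delta+1}{2mn}}. \tag{4}$$
When all algorithms share one hyper-prior, their Theorem 3.2 removes $K$ from the last term and moves the expectation over $A$ outside the root.

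Guan & Lu (2022) obtained fast rates for prior-based transfer, and Zakerinia & Lampert (2025) did so for general algorithms. The latter is the strongest published bound we know in this framework. With $\mathrm{kl}^{-1}(q,c)=\sup\{p:\mathrm{kl}(q|p)\le c\}$ and equal sample sizes, it reads
$$\mathcal R(\rho)\le \mathrm{kl}^{-1}\!\left(\mathrm{kl}^{-1}\Big(q,\frac{K+H+nC+\log\frac{4\sqrt{mn}}\delta}{mn}\Big),\frac{K+\log\frac{4\sqrt n}\delta}{n}\right). \tag{5}$$
**Neither (4) nor (5) certifies a vanishing gap at small training error unless $H=o(mn)$, however similar the learned models are.**

Information-theoretic bounds avoid hyper-priors (Jose & Simeone, 2021; Chen et al., 2021; Hellström & Durisi, 2022; Wen et al., 2025). In effect they use the expected posterior as prior (Catoni, 2007), so they depend on the unknown environment. The observable analogue $J$ is an InfoNCE-type estimate of mutual information (Poole et al., 2019). It never exceeds $\log n$ and can underestimate the information by any amount, so it cannot simply be substituted into those bounds. We identify the correction that makes $J$ usable.

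## 3 Main Results

The mean $\bar Q$ minimizes $\sum_i\mathrm{KL}(Q_i\|\cdot)$, and $Q_i\le n\bar Q$. Therefore $J\le\min\{C,\log n\}$. Also $V\le 2q$. Define
$$\varepsilon=\frac{J}{\log(n/6)}.$$
Since $n\ge36$, we have $\varepsilon\le J$ and $\varepsilon\log n\le2J$. As $n$ grows, $\varepsilon\log n=(1+o(1))J$.

Our first result strengthens (4) directly.

**Theorem 3.1.** *Fix $\pi$ and $\mathcal P$. With probability at least $1-\delta$, for all $\rho$ and $\mathcal Q$,*
$$\mathcal R(\rho)\le q+\sqrt{\frac{K+\log\frac{4\sqrt n}\delta}{2n}}+\min\{B_0,B_1\},$$
*where $\Lambda=K+\log\frac{24\sqrt{mn}}\delta+1$ and*
$$B_0=\sqrt{\frac{\Lambda+H+nC}{2mn}},$$
$$B_1=\sqrt{\frac{2\Lambda+n\varepsilon\log n}{2mn}}+\min\left\{\varepsilon,\ \sqrt{\varepsilon\cdot\frac{\Lambda+H+nC+n\varepsilon\log n}{2mn}}\right\}.$$
*If $H+nC=\infty$, the last minimum is read as $\varepsilon$.*

Our second result has larger constants and a better rate. Put
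$$\kappa=\frac{K+\log(5/\delta)}n,\qquad y=C+\frac Hn,$$
$$\Phi=\min\left\{\varepsilon,\ \sqrt{\frac{\min\{q,\varepsilon\}\,y}m}+\frac ym\right\},\qquad \Gamma=6\sqrt{\frac{qJ}m}+\frac{8J}m+128\,\Phi .$$
Let $\Gamma_A$ be the value of $\Gamma$ when $\rho$ is the point mass at $A$.

**Theorem 3.2.** *Fix $\pi$ and $\mathcal P$. With probability at least $1-\delta$, for all $\rho$ and $\mathcal Q$,*
$$\mathcal R(\rho)-q\ \le\ 4\sqrt{V\kappa}+122\kappa+\mathbb E_{A\sim\rho}\min\{1,\Gamma_A\}\ \le\ 4\sqrt{V\kappa}+122\kappa+\Gamma .$$

Our third result shows that this rate is optimal. For given $n,m,\delta$, call a function $B(q,V,K,H,C)$ *valid* if it is nondecreasing in each argument and the following holds for every loss, environment, algorithm set, $\pi$ and $\mathcal P$: with probability at least $1-\delta$, all $\rho$ and $\mathcal Q$ satisfy $\mathcal R(\rho)-q\le B(q,V,K,H,C)$.

**Theorem 3.3.** *Let $\delta\le1/100$, $\varepsilon_0=\min\{1,C/\log n\}$ and*
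$$\Psi=\underbrace{\sqrt{V\kappa}+\kappa}_{\Psi_1}+\underbrace{\sqrt{\frac{qC}m}+\frac Cm}_{\Psi_2}+\underbrace{\min\left\{\varepsilon_0,\ \sqrt{\frac{\min\{q,\varepsilon_0\}H}{mn}}+\frac H{mn}\right\}}_{\Psi_3}.$$
*Then $\min\{1,256\Psi\}$ is valid. Conversely, every valid $B$ satisfies*
$$B(q,V,K,H,C)\ge\tfrac1{768}\min\{1,\Psi\}$$
*for all $q\in[0,1]$, $V\in[0,2q]$ and $K,H,C\in[0,\infty)$.*

Section 4 outlines the arguments, and Appendix A gives them in full.

### 3.1 Discussion

**Complexity terms.** The term $\Psi_1$ accounts for observing finitely many tasks. It is of order $\kappa$ when the training errors are nearly equal, even if they are large. The term $\Psi_2$ accounts for overfitting within tasks. The term $\Psi_3$ is the cost of not knowing a good prior in advance.

**Hyper-priors.** The first entry of the minimum in $B_1$ gives a bound that involves neither $\mathcal P$ nor $\mathcal Q$. Its leading within-task terms are
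$$(1+o(1))\left(\sqrt{\frac J{2m}}+\frac J{\log n}\right).$$
Neither leading constant can be reduced (Appendix A.5). One can read $\varepsilon$ as a bound on the fraction of posterior mass that the other tasks fail to cover, much like the missing mass of Good (1953). Only this fraction needs a hyper-prior.

**Difference between the theorems.** Theorem 3.1 is meant for numerical evaluation. Theorem 3.2 gives the correct order, and its constants are not optimized. In particular, (5) can be numerically smaller where the two orders agree. Theorem 3.3 concerns bounds based on the five listed statistics and leaves room for bounds that use other properties of an algorithm.

**Comparison with previous works.** Since $24\sqrt{mn}<8mn$, Theorem 3.1 is at least as tight as (4) on every dataset. It replaces the contribution $\sqrt{H/(2mn)}$ by at most $\min\{\varepsilon,\sqrt{\varepsilon H/(2mn)}\}$.

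For $q\le1/2$, the gap allowed by (5) is at least a constant times
$$\min\{1,\ \sqrt{q\kappa}+\kappa+\sqrt{qy/m}+y/m\}.$$
As $V\le2q$ and $J\le y$, Theorem 3.2 is never of larger order. Section 5 shows that either of its two parts can be smaller by an unbounded factor. Up to constants, it also extends Theorem 3.2 of Zakerinia et al. (2024) to algorithm-dependent hyper-priors.

The within-task gain requires $J\ll\log n$. Some such condition is necessary: by Theorem 3.3, the within-task order of (5) is already optimal in terms of $(q,H,C)$ when $C\ge\log n$.

**Origin of the techniques.** Priors built from part of the data appear in Ambroladze et al. (2006), and averaging over random subsets appears in Negrea et al. (2019). Trading KL divergence against total variation is an instance of the interpolation studied by Birrell et al. (2022) and Viallard et al. (2024). Passing through the expected training error follows Maurer (2005). The variance term is a task-level use of empirical Bernstein bounds (Maurer & Pontil, 2009; Tolstikhin & Seldin, 2013), and integrating tail bounds to obtain a PAC-Bayes bound follows McAllester (2003). The new ingredients are Lemma 4.1, the resulting discount of the hyper-prior term, and the lower bound for that term.

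## 4 Proof Sketch

The within-task argument behind (4) remains valid if the $n$ posteriors are fitted jointly to all samples. In that generality $H$ cannot be discounted, because one model fitted to the pooled data can overfit while $J=C=0$. We use the additional fact that, given $A$, the posterior $Q_i$ depends on $S_i$ alone.

**Part I: splitting the posteriors.** For distributions $Q$ and $P$, let $t$ be the $P$-density of the absolutely continuous part of $Q$. With $\varphi(t)=t\log t-t+1$, define
$$Q^{\rm cov}=\min\{t,n\}\cdot P,\qquad Q^{\rm new}=Q-Q^{\rm cov},$$
$$a=\int\varphi(\min\{t,n\})\,dP,\qquad \nu=Q^{\rm new}(\mathcal F).$$
We call $Q^{\rm cov}$ the *covered* part and $Q^{\rm new}$ the *new* part. Both are nonnegative measures.

Let $k=\lfloor n/2\rfloor$ and $n'=n-k\ge n/2$. Draw $A\sim\rho$, a uniform $k$-subset $T\subset\{1,\dots,n\}$, and a uniform index $i\notin T$. Split $Q_i$ with respect to $P_T=\frac1k\sum_{j\in T}Q_j$. We write $\langle\cdot\rangle$ for the average over $(A,T,i)$.

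**Lemma 4.1.** *For all datasets and all $\rho$,*
$$\langle a\rangle+\langle\nu\rangle\log n\le\varepsilon\log n.$$
*In particular, $\langle\nu\rangle\le\varepsilon$ and $\langle a\rangle\le2J$.*

**Part II: bounding the two parts.** The covered parts generalize with $P_T$ as their prior. The new parts have average mass at most $\varepsilon$. We bound their contribution either by this mass or through the hyper-prior. In the second case, Cauchy–Schwarz produces the factor $\sqrt\varepsilon$. This gives Theorem 3.1.

**Proof sketch of Theorems 3.2 and 3.3.** For Theorem 3.2 we first fix one algorithm. The exponential moment can then be tuned to its true generalization gap, which avoids a union bound. Integrating the resulting tail bound makes it uniform in $\rho$. For Theorem 3.3 we construct one finite learning problem for each of $\Psi_1,\Psi_2,\Psi_3$.

## 5 Demonstration

### 5.1 Learning Without a Hyper-Prior

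Fix $w_1,\dots,w_L\in\mathbb R^d$. A task picks one of these vectors, $w$, and labels standard Gaussian inputs $x$ by $w^\top x$. The loss is the squared error clipped at one, and $m\ge d$. The only algorithm is least squares, which returns $w$ almost surely. Thus $q=V=K=0$ and $J\le\log L$.

Take any hyper-prior. Its mean measure has at most countably many atoms. If no $w_l$ is among them, almost every prior gives all learned models mass zero, so every hyper-posterior has $H+nC=\infty$. Hence, for Lebesgue-almost every choice of the vectors, (4) and (5) are vacuous at all sample sizes.

Theorem 3.2 instead gives
$$\mathcal R=O\Big(\frac{\log(5/\delta)}n+\frac{\log L}m+\frac{\log L}{\log n}\Big).$$
For $L=2$, $n=10^4$, $m=10^3$ and $\delta=0.05$, Theorem 3.1 certifies $\mathcal R\le0.022+0.021+0.094<0.14$.

### 5.2 Rates with Finite Divergences

Let $q=1/4$ and $C=1$, and fix $\delta$. Substituting into the bounds gives the following orders for the gap.

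| Regime | Bounds (4) and (5) | Theorem 3.2 |
|---|---|---|
| $K=0,\ H=n\log n,\ m=n$ | $\sqrt{\log n/n}$ | $n^{-1/2}$ |
| $K=0,\ H\ge mn,\ m=n$ | at least a constant | $1/\log n$ |
| $K=\sqrt n,\ H=0,\ V\le1/m,\ m=n$ | $n^{-1/4}$ | $n^{-1/2}$ |

## 6 Conclusion

Running one algorithm on many tasks reveals which models it tends to produce. A hyper-prior is needed only for the posterior mass that these runs leave uncovered, which is at most about $J/\log n$. Combined with a variance-sensitive treatment of the environment, this gives the optimal order for bounds based on the training error, its variance across tasks, and the three usual divergences. We leave open whether the same rate can be attained with constants as small as those of Theorem 3.1.

## A Proofs

### A.1 Proof of Lemma 4.1

**Part I: one pair $(Q,P)$.** Define
$$\chi(t)=t\log\frac{(k+1)t}{t+k}-\frac{k}{k+1}(t-1),\qquad \psi(t)=\varphi(\min\{t,n\})+(t-n)_+\log n.$$
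Then $\chi(1)=\psi(1)=0$, $\psi'(t)=\min\{\log t,\log n\}$, and
$$\chi'(t)=\log\frac{(k+1)t}{t+k}+\frac k{t+k}-\frac k{k+1},\qquad t\chi''(t)=\frac{k^2}{(t+k)^2}.$$
So $s\mapsto\chi'(e^s)$ is increasing, concave, and zero at $s=0$. Put $\theta=\chi'(n)/\log n$. Concavity and monotonicity give $\chi'\le\theta\psi'$ on $(0,1]$ and $\chi'\ge\theta\psi'$ on $[1,\infty)$. Hence $\chi\ge\theta\psi$ on $[0,\infty)$.

Let $\sigma$ be the mass of the $P$-singular part of $Q$. Since $\chi'(\infty)=\log(k+1)-\frac k{k+1}\ge\theta\log n$,
$$\mathrm{KL}\Big(Q\,\Big\|\,\frac{Q+kP}{k+1}\Big)=\int\chi(t)\,dP+\sigma\chi'(\infty)\ge\theta\Big(\int\psi(t)\,dP+\sigma\log n\Big)=\theta\,(a+\nu\log n). \tag{6}$$
From $n+k\le3(k+1)$ we get $\theta\log n=\chi'(n)\ge\log(n/3)-\frac23\ge\log(n/6)$.

**Part II: averaging.** Apply (6) to $(Q_i,P_T)$. The mixture on the left is the mean $\bar Q_U$ of the posteriors indexed by $U=T\cup\{i\}$. Given $U$, the index $i$ is uniform in $U$, and $\bar Q_U$ minimizes $\sum_{j\in U}\mathrm{KL}(Q_j\|\cdot)$. Marginally, $i$ is uniform in $\{1,\dots,n\}$. Therefore
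$$\theta\,\langle a+\nu\log n\rangle\le\langle\mathrm{KL}(Q_i\|\bar Q_U)\rangle\le\langle\mathrm{KL}(Q_i\|\bar Q)\rangle=J.$$
The claim follows because $J/\theta\le\varepsilon\log n$. ∎

### A.2 Proof of Theorem 3.1

**Part I: the environment.** Let $\widetilde{\mathcal R}=\mathbb E_{A\sim\rho}\frac1n\sum_i\int r_i\,dQ_i$. As in Zakerinia et al. (2024), apply (2) with tasks as observations and algorithms as hypotheses. With probability at least $1-\delta/2$, for all $\rho$,
$$\mathcal R(\rho)-\widetilde{\mathcal R}\le\sqrt{\frac{K+\log(4\sqrt n/\delta)}{2n}}.$$
It remains to bound
$$\widetilde{\mathcal R}-q=\Big\langle\int\Delta_i\,dQ_i^{\rm cov}\Big\rangle+\Big\langle\int\Delta_i\,dQ_i^{\rm new}\Big\rangle. \tag{7}$$

**Part II: a bound for selected tasks.** Condition on $D_1,\dots,D_n$. A *selection* consists of a set $I\subset\{1,\dots,n\}$, models $(f_i)_{i\in I}$, and possibly further coordinates. Put $G=\sum_{i\in I}\Delta_i(f_i)$.

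**Lemma A.1.** *Let the prior $\mathfrak P$ draw a set $T$, possibly empty, independently of the data, and then draw a selection with $I\cap T=\emptyset$ using only $(S_j)_{j\in T}$. With probability at least $1-\delta/6$, for all $\mathfrak Q$,*
$$\mathbb E_{\mathfrak Q}G\le\sqrt{\mathbb E_{\mathfrak Q}|I|\cdot\frac{\mathrm{KL}(\mathfrak Q\|\mathfrak P)+\log(24\sqrt{mn}/\delta)}{2m}}.$$

*Proof.* Fix $T$, the samples indexed by $T$, and a selection with $I\neq\emptyset$. Put $N=m|I|$ and $X=G/|I|$. Hoeffding's lemma gives $\mathbb Ee^{\lambda X}\le e^{\lambda^2/(8N)}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,4N(1-\beta))$ yields $\mathbb Ee^{2N(1-\beta)X^2}\le\beta^{-1/2}$. Take $\beta=1/(4N)$ and use $|X|\le1$ to obtain
$$\mathbb E\,e^{2mG^2/|I|}\le2\sqrt{eN}\le4\sqrt{mn}.$$
The outer inequality also holds for $I=\emptyset$, with $0/0=0$. It therefore holds after averaging over $\mathfrak P$ and all samples. Markov's inequality and (1) now give, with probability at least $1-\delta/6$,
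$$2m\,\mathbb E_{\mathfrak Q}[G^2/|I|]\le\mathrm{KL}(\mathfrak Q\|\mathfrak P)+\log(24\sqrt{mn}/\delta)$$
for all $\mathfrak Q$. Cauchy–Schwarz completes the proof. ∎

**Part III: three applications.**

*(a) Whole posteriors.* Take $T=\emptyset$ and $I=\{1,\dots,n\}$. The prior draws $A\sim\pi$, $P\sim\mathcal P(A)$ and independent $f_i\sim P$. The posterior draws $A\sim\rho$, $P\sim\mathcal Q(A)$ and independent $f_i\sim Q_i$. This is the pair used by Zakerinia et al. (2024). By the chain rule its divergence is $K+H+nC$, so $\widetilde{\mathcal R}-q\le B_0$.

*(b) Covered parts.* Both distributions draw a uniform $k$-subset $T$ and then an algorithm, from $\pi$ and $\rho$ respectively. They treat the indices $i\notin T$ independently:

- The prior leaves $i$ out of $I$ with probability $1/(n+1)$. Otherwise it includes $i$ and draws $f_i\sim P_T$.
- The posterior leaves $i$ out with probability $\nu$. Otherwise it includes $i$ and draws $f_i$ from the normalized $Q_i^{\rm cov}$.

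With $t'=\min\{t,n\}$ we have $\int t'\log t'\,dP_T=a-\nu$. The divergence for one index is therefore
$$a-\nu+(1-\nu)\log(1+\tfrac1n)+\nu\log\big(\nu(n+1)\big)\le a+\nu\log n+\tfrac1n.$$
By Lemma 4.1, the total divergence is at most $K+n'\varepsilon\log n+1$. Moreover $|I|\le n'$ and $\mathbb E_{\mathfrak Q}G=n'\langle\int\Delta_i\,dQ_i^{\rm cov}\rangle$. Hence
$$\Big\langle\int\Delta_i\,dQ_i^{\rm cov}\Big\rangle\le\sqrt{\frac{\Lambda+n'\varepsilon\log n}{2mn'}}\le\sqrt{\frac{2\Lambda+n\varepsilon\log n}{2mn}}.$$

*(c) New parts.* For fixed $A$ and $i$, let $N_i\le Q_i$ be the average of $Q_i^{\rm new}$ over the $k$-subsets not containing $i$. Draw $(A,P,f_1,\dots,f_n)$ as in (a). Then include each $i$ in $I$ independently, with probability $1/(n+1)$ under the prior and $\frac{dN_i}{dQ_i}(f_i)$ under the posterior. This prior uses no data.

Since $\mathrm{kl}(w|\frac1{n+1})\le w\log n+\frac1n$, the divergence is at most $K+H+nC+n\varepsilon\log n+1$. Also $\mathbb E_{\mathfrak Q}|I|=n\langle\nu\rangle\le n\varepsilon$ and $\mathbb E_{\mathfrak Q}G=n\langle\int\Delta_i\,dQ_i^{\rm new}\rangle$. Thus
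$$\Big\langle\int\Delta_i\,dQ_i^{\rm new}\Big\rangle\le\sqrt{\varepsilon\cdot\frac{\Lambda+H+nC+n\varepsilon\log n}{2mn}}.$$
The left side is also at most $\langle\nu\rangle\le\varepsilon$, because $\Delta_i\le1$.

Inserting (b) and (c) into (7) gives $\widetilde{\mathcal R}-q\le B_1$. The total failure probability is at most $\delta/2+3\delta/6=\delta$. ∎

### A.3 Proof of Theorem 3.2

For fixed $D$, $f$ and $\lambda\ge0$, the inequalities $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\ell^2\le\ell$ give
$$\mathbb E_S\exp\Big(\lambda\Delta-\frac{\lambda^2r}{2m}\Big)\le1. \tag{8}$$
We also use that $x^2\le b+cx$ implies $x\le\sqrt b+c$ for $b,c\ge0$.

In Parts I–III we fix an algorithm $A$, and all statistics refer to the point mass at $A$. We take $y$ to be the infimum of $C+H/n$ over hyper-posteriors. It satisfies $y\ge J$, and it suffices to treat this value because $\Gamma_A$ is nondecreasing in $y$. Fix $s\ge1$ and set
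$$u=s/n,\qquad R=\mathcal R(A),\qquad \gamma=R-\mathbb E\,q_1(A),\qquad \xi=\int\Delta_+\,dQ^{\rm new}.$$
The numbers $R$ and $\gamma$ are not random.

**Part I: the expected gap.** We show that, with probability at least $1-e^{-s}$,
$$\gamma\le\sqrt{8JR/m}+4\langle\xi\rangle+24u. \tag{9}$$
We may assume $\gamma>0$. Put $\lambda=m\gamma/R\in(0,m]$ and $g=\lambda\Delta-\lambda^2r/(2m)$, so that $|g|\le\lambda$.

Fix a distribution $P$, draw a task, and split $Q=A(S)$ with respect to $P$. Then
$$\int g\,dQ^{\rm cov}-\int(e^g-1)\,dP\le\min\{a,2\lambda\}.$$
The bound $a$ follows from $t'g\le\varphi(t')+e^g-1$. The bound $2\lambda$ follows from $|g|\le\lambda$ and $1-e^g\le-g$.

Now take the expectation over the task. By (8), the second integral has nonpositive mean. Also $\mathbb E\int r\,dQ^{\rm cov}\le R$ and $\lambda R/(2m)=\gamma/2$. Hence
$$\mathbb E\int\Delta\,dQ^{\rm cov}\le\frac\gamma2+\mathbb E\min\{a/\lambda,2\}.$$
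Since $\gamma=\mathbb E\int\Delta\,dQ$, the variable
$$\zeta=\tfrac13\big(\min\{a/\lambda,2\}+\xi\big)\in[0,1]$$
has mean at least $\gamma/6$. Using $e^{-\zeta}\le1-\zeta/2$, we get $\mathbb Ee^{\gamma/12-\zeta}\le1$ for every fixed $P$.

For fixed $T$, the tasks outside $T$ are i.i.d. and independent of $P_T$. Thus $\mathbb E\exp\sum_{i\notin T}(\gamma/12-\zeta_i)\le1$. Jensen's inequality over $T$ gives $\mathbb E\exp\big(n'(\gamma/12-\langle\zeta\rangle)\big)\le1$. By Markov's inequality and Lemma 4.1, with probability at least $1-e^{-s}$,
$$\gamma\le12\langle\zeta\rangle+24u\le\frac{8JR}{m\gamma}+4\langle\xi\rangle+24u.$$
This implies (9).

**Part II: the new parts.** We show that, with probability at least $1-e^{-s}$,
$$\langle\xi\rangle\le u+16\Phi. \tag{10}$$
Let $Z=m\Delta_+^2/(2r)$, with $Z=0$ if $r=0$. Since $r=\hat r+\Delta$,
$$\Delta_+\le\sqrt{2\hat rZ/m}+2Z/m. \tag{11}$$
For fixed $D$ and $f$, Chernoff's method applied to (8) gives $\Pr(Z>z)\le e^{-z}$. So $Y=(Z-\log n)_+$ satisfies $\Pr(Y>z)\le e^{-z}/n$ for $z\ge0$, and $\mathbb Ee^{Y/2}\le1+1/n$.

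Draw $P\sim\mathcal P(A)$ and independent $f_i\sim P$. The expectation of $\exp(\frac12\sum_iY_i(f_i))$ over these draws and the data is at most $e$. Markov's inequality and (1) give, with probability at least $1-e^{-s}$,
$$\frac1n\sum_i\int Y_i\,dQ_i\le2y+\frac{2(1+s)}n\le2y+4u.$$
Here we took the infimum over hyper-posteriors, which is allowed because (1) holds for all of them on the same event. On this event, Lemma 4.1 yields
$$W:=\Big\langle\int Z_i\,dQ_i^{\rm new}\Big\rangle\le\langle\nu\rangle\log n+2y+4u\le2J+2y+4u.$$

We always have $\langle\xi\rangle\le\langle\nu\rangle\le\varepsilon$. This proves (10) if $\varepsilon\le u$ or $y=\infty$. Otherwise $u<\varepsilon\le J\le y$, so $W\le8y$. Furthermore $\langle\int\hat r_i\,dQ_i^{\rm new}\rangle\le\min\{q,\varepsilon\}$. By (11) and Cauchy–Schwarz,
$$\langle\xi\rangle\le4\sqrt{\min\{q,\varepsilon\}\,y/m}+16y/m.$$
Together with $\langle\xi\rangle\le\varepsilon$, this proves (10).

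**Part III: one algorithm.** By (3) and $n\ge36$, with probability at least $1-2e^{-s}$,
$$\mathbb Eq_1(A)-q\le\sqrt{2Vu}+2.4u.$$
Adding (9) and inserting (10) gives
$$R-q\le\sqrt{2Vu}+30.4u+\sqrt{8JR/m}+64\Phi.$$
If $R>q$, then $\sqrt{8JR/m}\le\sqrt{8Jq/m}+(R-q)/2+4J/m$. We rearrange, use $R-q\le1$, and restore the subscript $A$. With probability at least $1-4e^{-s}$,
$$\mathcal R(A)-q_A\le\sqrt{8V_As/n}+61s/n+\min\{1,\Gamma_A\}. \tag{12}$$
For $0\le s<1$ this probability statement is trivial.

**Part IV: all meta-posteriors.** Let $s_A$ be the least $s\ge0$ for which (12) holds on the observed data. Then $\Pr(s_A>s)\le4e^{-s}$, so
$$\mathbb Ee^{s_A/2}\le1+\int_0^\infty\tfrac12e^{s/2}\cdot4e^{-s}\,ds=5.$$
Average over $A\sim\pi$ and apply Markov's inequality and (1). With probability at least $1-\delta$, every $\rho$ satisfies $\mathbb E_{A\sim\rho}\,s_A/n\le2\kappa$.

Averaging (12) at $s=s_A$ and applying Cauchy–Schwarz gives the first inequality of the theorem. The second is Jensen's inequality. Indeed, $\Gamma$ is jointly concave in $(q,J,y)$, because it is built from nonnegative linear functions by sums, minima and geometric means. ∎

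### A.4 Proof of Theorem 3.3

For the upper bound, $J\le C$ and $\varepsilon\le2\varepsilon_0$ give $\Phi\le\Psi_2+2\Psi_3$. Thus $\Gamma\le136\Psi_2+256\Psi_3$, and Theorem 3.2 applies.

For the lower bound, regard $q,V,K,H,C$ as prescribed budgets. Suppose that, with probability greater than $\delta$, some $(\rho,\mathcal Q)$ meets all five budgets and has gap at least $c$. Then validity and monotonicity force $B(q,V,K,H,C)\ge c$.

For $b,x\in[0,1/4]$, put
$$\eta=\max\{\sqrt{bx},x\},\qquad p=b+\eta\le\tfrac12.$$
We claim that, for every $N\ge1$,
$$\mathrm{kl}(b|p)\le2x,\qquad \Pr\big(\mathrm{Bin}(N,p)\le Nb\big)\ge\tfrac1{16}e^{-8Nx}. \tag{13}$$
The first inequality is trivial for $x=0$. Otherwise it follows from $\mathrm{kl}(b|p)\le\eta^2/(p(1-p))$ and $\eta^2\le px$.

For the second, Greenberg & Mohri (2014, Corollary 3) show that $\Pr(\mathrm{Bin}(N,b)\le Nb)>1/4$ whenever $b<1-1/N$. This covers $N\ge2$, and the same conclusion is immediate for $N=1$. Let $\alpha$ be the probability in (13). Data processing gives
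$$2Nx\ge N\,\mathrm{kl}(b|p)\ge\tfrac14\log(1/\alpha)-\log2,$$
which proves the claim.

**Part I: the term $\Psi_1$.** Set
$$M=\lfloor e^K\rfloor,\qquad b=\frac V8,\qquad x=\min\Big\{\frac14,\ \frac{K+\log\frac1{64\delta}}{8n}\Big\}.$$
For $\delta\le1/100$ we have $\log\frac1{64\delta}\ge\frac1{16}\log\frac5\delta$. Hence $x\ge\min\{1,\kappa\}/128$.

A task is a point mass at a vector $z\in\{0,1\}^M$ with independent Bernoulli$(p)$ coordinates. Model $j$ has loss $z_j$. Algorithm $A_j$ always returns model $j$, and its hyper-prior and hyper-posterior are concentrated on the point-mass prior at $j$. The meta-prior is uniform.

By (13) and $M\ge e^K/2$, some $A_j$ has training error at most $b$ with probability at least
$$1-\exp(-Me^{-8nx}/16)\ge1-e^{-2\delta}>\delta.$$
The point mass at this $A_j$ has training error at most $q$, variance at most $2b\le V$, and divergence $\log M\le K$ from $\pi$. Its other two divergences vanish. Its gap is at least $\eta$, so $B\ge\eta\ge\min\{1,\Psi_1\}/256$.

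**Part II: the term $\Psi_2$.** Set $b=q/4$ and $x=\min\{1/4,C/(2m)\}$. Every task is uniform on $\{1,\dots,2m\}$. Models are vectors $f\in\{0,1\}^{2m}$, with $\ell(z,f)=f_z$.

There is a single algorithm. It outputs independent bits, with mean $b$ at the observed points and mean $p$ elsewhere. The hyper-prior and hyper-posterior are both concentrated on $P=\mathrm{Bernoulli}(p)^{\otimes2m}$.

Every training error equals $b$, and $\mathrm{KL}(A(S)\|P)\le2mx\le C$. So all budgets are met. At least half of the points are unobserved, which makes the gap at least $\eta/2$. Hence $B\ge\min\{1,\Psi_2\}/16$.

**Part III: the term $\Psi_3$.** Assume $\varepsilon_0>0$, since otherwise $\Psi_3=0$, and write $h=H/n$. If $h<3\varepsilon_0$, then $h\le C$ because $\log n>3$. In that case $\Psi_3\le\min\{1,\Psi_2\}$, and Part II suffices. So assume $h\ge3\varepsilon_0$ and set
$$b=\frac14\min\Big\{1,\frac q{\varepsilon_0}\Big\},\qquad x=\min\Big\{\frac14,\frac h{8\varepsilon_0m}\Big\},\qquad M=\lceil16e^{8mx}\rceil.$$
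Then $\log M\le3+8mx$.

Every task has distribution $\mathrm{Bernoulli}(p)^{\otimes M}$. The models are $1,\dots,M$, with $\ell(z,j)=z_j$, together with two models $c_0,c_1$ of constant loss $0$ and $1$. Define an algorithm $A$ as follows.

- If some $j\le M$ has $\hat r(j)\le b$, let $j(S)$ be the first such index. Put mass $1/2$ on $j(S)$, mass $(b-\hat r(j(S)))/2$ on $c_1$, and the rest on $c_0$.
- Otherwise set $j(S)=1$. Put mass $b/2$ on $c_1$ and the rest on $c_0$.

The training error is always $b/2$. By (13), the first case has probability at least $1-1/e>1/2$, and its gap is at least $\eta/2$. The second case has gap zero. Thus $\mathcal R(A)-b/2\ge\eta/4$.

For $\mathbf j\in\{1,\dots,M\}^n$, let $P_{\mathbf j}$ be the empirical distribution of the list $(c_0,c_1,j_1,\dots,j_n)$. Let $\mathcal P(A)$ be the law of $P_{\mathbf j}$ for uniform $\mathbf j$. Let $\mathcal Q(A)$ be the point mass at $P_{\mathbf j}$ with $j_i=j(S_i)$. Then
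$$\mathrm{KL}(\mathcal Q(A)\|\mathcal P(A))\le n\log M,\qquad \mathrm{KL}(A(S_i)\|P_{\mathbf j})\le\log(n+2)\le2\log n.$$

Add an algorithm $A_0$ that always returns $c_0$, with hyper-prior and hyper-posterior concentrated on the point-mass prior at $c_0$. Let $\rho=\pi$ give weight $\varepsilon_0/2$ to $A$ and the rest to $A_0$. The variance and $\mathrm{KL}(\rho\|\pi)$ are zero. The other three budgets hold on every dataset, because
$$\frac{\varepsilon_0b}4\le q,\qquad \frac{\varepsilon_0}2\,n(3+8mx)\le H,\qquad \varepsilon_0\log n\le C.$$

The gap of $\rho$ is at least $\varepsilon_0\eta/8$. If $x=1/4$, then $\varepsilon_0\eta\ge\varepsilon_0/4\ge\Psi_3/4$. Otherwise
$$\varepsilon_0\eta=\max\Big\{\sqrt{\frac{\min\{q,\varepsilon_0\}\,h}{32m}},\ \frac h{8m}\Big\}\ge\frac{\Psi_3}{16}.$$
Hence $B\ge\Psi_3/128$.

The three parts together give $B\ge\frac1{256}\max_l\min\{1,\Psi_l\}\ge\frac1{768}\min\{1,\Psi\}$. ∎

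### A.5 Sharpness of the Leading Constants

Let every task be uniform on $\{1,\dots,N\}$ with $N>m$. Take models $f\in\{0,1\}^N$ with $\ell(z,f)=f_z$, and a single algorithm, so that $K=0$.

First let $f_S$ be zero on $S$ and one elsewhere. The algorithm puts mass $w\in[0,1]$ on $f_S$ and the rest on the zero vector. Then $q=0$, $J\le w\log n$ and $\mathcal R\ge w(1-m/N)$. Letting $N\to\infty$ shows that a nondecreasing bound in terms of $J\in[0,\log n]$ must be at least $J/\log n$, for every $m$.

Next let the algorithm output independent bits with mean $\frac12-\eta$ on $S$ and mean $\frac12$ elsewhere. Comparing with the uniform prior gives
$$J\le m\,\mathrm{kl}(\tfrac12-\eta\,|\,\tfrac12)=2m\eta^2\big(1+O(\eta^2)\big).$$
The gap is at least $\eta(1-m/N)$. Such a bound must therefore also be at least $(1-o(1))\sqrt{J/(2m)}$ as $J/m\to0$. ∎
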